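# The least bit rate for balancing a spherical pendulum on a quadrotor

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article we determine how much information is needed to swing up and balance a spherical pendulum on a quadrotor. The model is exact and free of noise, and the rotor thrusts are bounded and nonnegative. The controller knows its attitude and receives everything else through a digital channel. We find in closed form the critical bit rate for making the pendulum tend to upright and the quadrotor to level, with the altitude asymptotically confined to a band of height $H$. Above this rate the task can be solved from every initial state. Below it, every controller fails from almost every initial pendulum state. For $H=0$ the rate agrees with the classical data-rate theorem at hover. For $H>0$ it is strictly smaller, by a factor that tends to the square root of the thrust-to-weight ratio as $H\to\infty$. The main step is an extremal theorem for the growth exponent of Hill's equation.

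## I. Introduction

An inverted pendulum on a quadrotor is a basic model of a payload carried above an aerial vehicle. Hehn and D'Andrea [2] introduced the system and balanced it by linearization. Nayak, Banavar and Maithripala [1] gave a coordinate-free model and posed the problem of swinging the pendulum up while levelling the quadrotor. Their Assumption 1 gives the controller the exact state at every instant. We ask how far this assumption can be weakened.

The usual measure of information in a feedback loop is the bit rate. To stabilize an equilibrium, the critical rate is the sum of the real parts of the unstable eigenvalues, divided by $\ln 2$ [3], [4]. The flying pendulum can do better, because gravity does not appear in its equation. The pendulum is destabilized only by the thrust, and the controller decides when to apply it. The price of doing so unevenly is vertical motion.

Let $M$ and $m$ be the masses of the quadrotor and the bob, $l$ the length of the rod, and $n>1$ the ratio of maximal thrust to total weight. For nonnegative thrusts and an asymptotic altitude band of height $H$, we show that the critical rate in bits per second is

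$$
r^*(H)=\frac{2}{\ln 2}\sqrt{\frac{(M+m)g}{nMl}}\;\frac{\operatorname{arcosh}\big(\cosh s+\frac{n-1}{2}\,s\sinh s\big)}{s},
\qquad s=\sqrt{\frac{8(M+m)H}{(n-1)Ml}} . \tag{1}
$$

The values at $H=0$ and $H=\infty$ are defined as limits, and $r^*(\infty)=r^*(0)/\sqrt n$.

The closest earlier work is the theory of invariance entropy [5]. Kawan's upper bound by the exponents of a periodic orbit is recalled in [6, Thm. 3.3]. Da Silva and Kawan [6] express the entropy of a uniformly hyperbolic control set as an infimum of growth rates over all trajectories, and [7] gives a lower bound under partial hyperbolicity. Our use of periodic orbits and of volume counting comes from this literature. Those results assume a hyperbolic structure on a compact set and leave the infimum unevaluated. Evaluating it under an altitude constraint is the main difficulty here.

Extremal problems for Hill's equation and for switched linear systems are solved in [8], [9] under other constraints. The optimal altitude turns out to be the asymmetric parabolic spline familiar from Landau–Kolmogorov inequalities [10], [11], which concern derivatives of a function rather than a growth exponent. Non-falling motions of a driven pendulum are studied in [12], and their uniqueness and Lyapunov exponent under planar random forcing in [13].

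This article makes four contributions.

1. It finds the least growth exponent of Hill's equation when the coefficient is a bounded nonnegative thrust that keeps the altitude in a band.
2. It proves that (1) is the critical rate for the nonlinear system, with success from every initial state above it and failure from almost every pendulum state below it.
3. It shows that $r^*(\infty)$ is needed even to keep the pendulum above the horizontal, if the altitude is bounded below and the tilt is eventually at most $90^\circ$.
4. It shows that any amount of reverse thrust makes every positive rate sufficient, once the band is high enough.

Section II gives the model. Section III contains the lemmas, the controller and the theorems. Section IV evaluates (1) for the vehicle of [1], and Section V concludes.

## II. Notation and Dynamic Modelling

### A. Notation

- $e_3$: the upward unit vector. A subscript $3$ denotes a vertical component.
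- $x$: the position of the pivot, which is the centre of mass of the quadrotor.
- $y\in S^2$: the direction from the pivot to the bob.
- $p=x+\frac{ml}{M+m}y$: the centre of mass of the assembly.
- $R$, $\omega$, $\mathbb I$: the attitude, body angular velocity and inertia of the quadrotor.
- $z=Re_3$: the thrust direction.
- $W=(M+m)g$: the total weight.
- $f_1,\dots,f_4\in[0,nW/4]$: the rotor thrusts, where $n>1$ is fixed.
- $f=\sum f_i$ and $\mu$: the total thrust and moment. The map $(f_i)\mapsto(f,\mu)$ is linear and invertible, and equal thrusts give $\mu=0$.

Measure on $TS^2$ means Liouville measure. The letter $C$ denotes constants that may change from line to line.

### B. Dynamic Model

The equations of motion are

$$(M+m)\ddot p=fz-We_3, \tag{2}$$

$$\ddot y+\|\dot y\|^2y=\frac{f}{Ml}\,\hat y^2z, \tag{3}$$

$$\dot R=R\hat\omega,\qquad \mathbb I\dot\omega+\omega\times\mathbb I\omega=-\mu , \tag{4}$$

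where $\hat y$ is the matrix of the cross product with $y$. These are the equations of [1], except that the gravity term is printed there with the opposite sign. We take gravity along $-e_3$, as in the notation list of [1], so that $y=e_3$ is the inverted position.

Put

$$a=\frac{fz}{Ml},\qquad q=a_3,\qquad q_0=\frac{W}{Ml},\qquad \bar q=nq_0,\qquad \zeta=\frac{M+m}{Ml}\,p_3 .$$

Then $\|a\|\le\bar q$, and $q\ge0$ whenever $z_3\geq 0$. Equations (2) and (3) give

$$\ddot\zeta=q-q_0,\qquad \ddot y=\lambda y-a,\qquad \lambda=\langle a,y\rangle-\|\dot y\|^2\le \bar q. \tag{5}$$

## III. Control Strategy

For $0\le H<\infty$, the objective is

$$y\to e_3,\qquad z\to e_3,\qquad x_3\text{ is bounded and }\ \limsup_{t\to\infty}x_3-\liminf_{t\to\infty}x_3\le H. \tag{6}$$

The first two conditions are the objective of [1]. The third constrains neither the transient nor the location of the band.

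**Assumption 1.** A *coder–controller of rate $r$* operates as follows. The coder sees the exact state and sends one bit, without error, at each time $k/r$, $k=1,2,\dots$. The rotor thrusts are measurable in time. On $[0,t]$ they are determined by $(R,\omega)(0)$ and the bits received up to time $t$. Both devices know the model and have unlimited memory.

Since (4) is a closed system, this allows arbitrary attitude feedback. Translational measurements must pass through the channel, because $\ddot x$ carries information about the pendulum.

### A. Hill's equation in an altitude band

During vertical flight, each horizontal component of $y$ obeys $\ddot u=qu$ to first order. We look for the slowest growth of $u$ that is compatible with $0\le q\le\bar q$ and with $\zeta$ staying in an interval of length $Z>0$.

The candidate is the periodic function $q^*$ of period

$$T=\sqrt{\frac{8nZ}{(n-1)q_0}}$$

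that equals $\bar q$ for a time $T/n$ and vanishes for the rest of the period. A periodic solution of $\ddot\zeta=q^*-q_0$ sweeps an interval of length exactly $Z$. With $s=\sqrt{8Z/(n-1)}$, the monodromy matrix of $\ddot u=q^*u$ has determinant $1$ and trace $2\cosh s+(n-1)s\sinh s$. Its positive Floquet exponent is therefore

$$\Lambda=\Lambda(q_0,Z)=\sqrt{\frac{q_0}{n}}\;\frac{\operatorname{arcosh}\big(\cosh s+\frac{n-1}{2}s\sinh s\big)}{s}.$$

This function extends continuously by $\Lambda(q_0,0)=\sqrt{q_0}$. Formula (1) reads $r^*(H)=2\Lambda/\ln2$ with $Z=(M+m)H/(Ml)$.

For a positive function $G\in H^1$, define

$$L=qG+\frac{1+\dot G^2}{4G}.$$

This is the Lagrangian of the classical Ermakov–Pinney equation for $\sqrt G$. If $u>0$ solves $\ddot u=qu$, then $\rho=\dot u/u$ satisfies $\dot\rho=q-\rho^2$, and expanding the square shows that

$$L=\rho+\frac{d}{dt}\Big(\rho G-\frac12\ln G\Big)+\frac{(2\rho G-\dot G-1)^2}{4G}. \tag{7}$$

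For $q=q^*$ the monodromy matrix has positive entries. Hence there is a positive Floquet solution, and its $\rho$ is periodic with mean $\Lambda$. By (7),

$$\frac1T\int_0^TL\,dt\ge\Lambda\qquad\text{for } q=q^*\text{ and every $T$-periodic }G. \tag{8}$$

Take $G=1/(2\sqrt{q_0})$. The left side is then $\sqrt{q_0}$, and the inequality is strict because $\rho$ is not constant. Thus $\Lambda<\sqrt{q_0}$.

**Definition 1.** A *stroke* of length $\tau>0$ is a pair $(v,G)$ on $[0,\tau]$, with $v$ Lipschitz and $G\in H^1$ positive, such that

$$v\ge0,\qquad v(0)=v(\tau)=0,\qquad \int_0^\tau v\le Z,\qquad q:=q_0+\dot v\in[0,\bar q].$$

Its *cost* is $J=\int_0^\tau L$.

We will twice *cut a velocity at its zeros*. Let $w$ be Lipschitz with $q=q_0+\dot w\in[0,\bar q]$, defined either on an interval at whose ends it vanishes or on a circle where it has a zero. Suppose that $\int|w|\le Z$ over each component of $\{w\ne0\}$. Then, for any $G$, each component is a stroke. For a negative component this holds after passing to $(-w(-t),G(-t))$, which preserves the cost. On $\{w=0\}$ we have $q=q_0$, and hence $L\ge\sqrt{q_0}$, almost everywhere.

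**Lemma 1.** *Every stroke satisfies $J\ge\Lambda\tau$.*

*Proof.* Suppose that a stroke of length $\bar\tau$ violates this. Let $\Lambda'<\Lambda$ be the infimum of $J/\tau$ over strokes of length at most $\bar\tau$.

*Step 1: a shortest minimizer exists.* Integration by parts gives

$$J=\int\Big(q_0G-v\dot G+\frac{1+\dot G^2}{4G}\Big)\ge\int\Big((q_0-v^2)G+\frac1{4G}\Big).$$

Since $v\le q_0\tau$, short strokes have $J/\tau\ge\sqrt{q_0-q_0^2\tau^2}$. The lengths in a minimizing sequence are therefore bounded away from zero.

As $L\ge|\dot G|/(2G)$, the oscillation of $\ln G$ is at most $2J$. Also, both $q_0\min G$ and $1/(4\max G)$ are at most $J/\tau$. Along the sequence, $G$ is thus bounded above, bounded away from zero, and bounded in $H^1$.

Rescale time to $[0,1]$ and pass to a subsequence along which $\tau$ converges, $v$ and $G$ converge uniformly, and their derivatives converge weakly in $L^2$. The limit is a stroke, and it is a minimizer by lower semicontinuity. The same argument, applied to minimizers, gives one of least length. Fix it.

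*Step 2: the curve $(v,G)$ does not meet itself.* We have $v>0$ on $(0,\tau)$, since an interior zero would split the stroke into two shorter minimizers.

Suppose that $(v,G)$ takes the same value at times $0<t'<t''<\tau$. Identify the ends of $[t',t'']$ to form a circle, and let $w$ be $v$ minus its mean on this circle. Then $\int w_-=\int w_+\le\int v\le Z$. Cutting $w$ at its zeros shows that the cost on $[t',t'']$ is at least $\Lambda'(t''-t')$. Deleting this interval therefore leaves a shorter minimizer, which is impossible.

*Step 3: optimality conditions.* Varying $G$ shows that $\dot G$ is Lipschitz and

$$\ddot G=2qG-\frac{1-\dot G^2}{2G},\qquad \dot G(0)=\dot G(\tau)=0.$$

It follows that

$$\frac d{dt}\,\frac{1-\dot G^2}{4G}=-q\dot G,\qquad\text{and}\qquad \dddot G=4q\dot G\ \text{ on intervals where $q$ is constant.} \tag{9}$$

Next consider variations $h$ of $q$ with compact support in $(0,\tau)$ and $q+h\in[0,\bar q]$. The vectors

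$$\Big(\int Gh,\ \int h,\ \int(\tau-t)h\Big)$$

form a convex set containing $0$. This set misses $(-\infty,0)\times\{0\}\times(-\infty,0]$. Otherwise $q+\varepsilon h$ would give a cheaper stroke for small $\varepsilon>0$, because $v$ is positive in the interior.

Separating the two sets gives $(\nu,\kappa,\beta)\ne0$ with $\nu,\kappa\ge0$ such that $S=\nu G-\kappa t+\beta$ satisfies $\int Sh\ge0$ for all these $h$. Hence, almost everywhere,

$$q=\bar q\ \text{ on }\{S<0\},\qquad q=0\ \text{ on }\{S>0\}. \tag{10}$$

Since $v\ge0$, we have $S(0)\le0$. If $\nu=0$, then $S<0$ on $(0,\tau]$, which contradicts $v(\tau)=0$. So we normalize $\nu=1$.

We also exclude the case $\kappa=S(0)=0$. In that case $S=G-G(0)$, and (9) and (10) show that

$$\frac{1-\dot G^2}{4G}+\bar q\min(S,0)$$

is constant. So $\dot G=0$ at every zero of $S$. On a component of $\{S\ne0\}$, the function $\dot G$ then vanishes at both ends and solves $\dddot G=4q\dot G$ with constant $q\ge0$. It vanishes identically, so no such component exists. Thus $G$ is constant and $J\ge\sqrt{q_0}\,\tau$, a contradiction.

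*Step 4: there is only one switch.* We now know that $S(0)<0$, or else $S(0)=0$ and $\dot S(0)=-\kappa<0$. So $S<0$ on a maximal interval $(0,t_1)$. Since $v(\tau)=0$, we have $t_1<\tau$ and $S(t_1)=0$.

By (9), $\dot G$ is a multiple of $\sinh(2\sqrt{\bar q}\,t)$ on this interval. Its mean there is $\kappa-S(0)/t_1$, which is positive and at least $\kappa$. Strict convexity gives

$$\dot G(t_1)>2\kappa .$$

In particular $\dot S(t_1)>0$, so $S>0$ on a maximal interval $(t_1,t_2)$. There $S$ is quadratic, by (9).

Suppose that $t_2<\tau$. Then $S(t_2)=0$ and $\dot S(t_2)=-\dot S(t_1)$, so

$$\dot G(t_2)=2\kappa-\dot G(t_1)<0. \tag{11}$$

Write $v_i=v(t_i)$, so that $v_1>v_2>0$. In the $(v,G)$ plane, the arcs traced on $[0,t_1]$ and $[t_1,t_2]$ are graphs $G=\Gamma_1(v)$ and $G=\Gamma_2(v)$ that meet at $v_1$. On $[v_2,v_1)$ they satisfy $\Gamma_1<G(t_1)\le\Gamma_2$. Let

$$D=\{(v,G):\ v_2<v<v_1,\ \ \Gamma_1(v)<G<\Gamma_2(v)\}.$$

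By (11), $\Gamma_2'(v_2)>0$. Just after $t_2$, $v$ increases and $G$ decreases, so the curve enters $D$. It must leave $D$ at a first time $t_3<\tau$, since $v(\tau)=0$.

Step 2 rules out an exit through either graph. Hence $v(t_3)=v_2$ and $G(t_3)<G(t_2)$. Then $S(t_3)<S(t_2)=0$, so $v$ is strictly increasing near $t_3$. This is impossible, because $v>v_2$ just before $t_3$. Therefore $t_2=\tau$.

*Step 5: comparison with $q^*$.* We have shown that $q=\bar q$ on $(0,t_1)$ and $q=0$ afterwards. The condition $v(\tau)=0$ gives $t_1=\tau/n$, and $\int v\le Z$ then gives $\tau\le T/2$.

Stretch $q$ and $G$ in time to the length $T/2$. This does not increase the mean of $L$. Even reflection then produces a translate of $q^*$ and a $T$-periodic $G$. By (8), $\Lambda'\ge\Lambda$, a contradiction. ∎

**Lemma 2 (Least growth).** *Let $q:[0,\infty)\to[0,\bar q]$ be measurable. Suppose that a solution of $\ddot\zeta=q-q_0$ stays in an interval of length $Z>0$. Then the solution of $\ddot u=qu$, $u(0)=0$, $\dot u(0)=1$ satisfies*

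$$u(t)\ge c\,e^{\Lambda(q_0,Z)\,t}\qquad(t\ge1),$$

*where $c>0$ depends only on $q_0$, $n$ and $Z$.*

*Proof.* The function $u$ is convex, so $u(\sigma)/\sigma$ is nondecreasing and $u(1)\ge1$. Comparison with the constant coefficient $\bar q$ gives $0<\rho\le C$ on $[1,\infty)$. On $[1,t]$ put

$$G(\sigma)=u(\sigma)^2\Big(u(t)^{-2}+\int_\sigma^tu^{-2}\Big).$$

Then $\dot G=2\rho G-1$, $G(t)=1$, and $G(\sigma)\le1+\min(\sigma,t-\sigma)$. By (7),

$$\int_1^tL\le\ln u(t)+C.$$

The velocity $v=\dot\zeta$ satisfies $|v|\le Z+\bar q$, by the mean value theorem on unit intervals. Let $b=\min(q_0,\bar q-q_0)$ and

$$w(\sigma)=\operatorname{sgn}v(\sigma)\,\min\{|v(\sigma)|,\ b(\sigma-1),\ b(t-\sigma)\}.$$

Then $\tilde q=q_0+\dot w\in[0,\bar q]$. On each component of $\{w\neq0\}$ the sign of $v$ is constant, so $\int|w|\le Z$ there. Cut $w$ at its zeros. Lemma 1 shows that the integral of $L$, computed with $\tilde q$, is at least $\Lambda(t-1)$.

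Finally, $\tilde q=q$ except within a bounded distance of the two ends, where $G\le C$. The two integrals of $L$ therefore differ by at most $C$. ∎

### B. Two pendulums on the 2-sphere

The next lemma transfers this linear estimate to the whole upper hemisphere. The device of dividing the distance by the heights comes from the uniqueness theorem of Jäger and Kaul for harmonic maps [14].

**Lemma 3.** *Let $y$ and $\tilde y$ solve (3) on $[t_0,t]$ with the same force $fz$. Suppose that $q\ge0$, $y_3>0$ and $\tilde y_3>0$ throughout, that $y(t_0)=\tilde y(t_0)$, and that $\delta=\|\dot y(t_0)-\dot{\tilde y}(t_0)\|>0$. Put*

$$d=\|y-\tilde y\|,\qquad \chi=\sqrt{y_3\tilde y_3},\qquad U=d/\chi,\qquad P=\chi\dot d-d\dot\chi .$$

*Then $U(t_0)=0$, $P(t_0)=y_3(t_0)\delta$, both functions are positive after $t_0$, and*

$$\dot U=P/\chi^2,\qquad \dot P\ge q\chi U. \tag{12}$$

*Proof.* Both vectors have unit length, so (5) gives

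$$\langle\ddot y-\ddot{\tilde y},\,y-\tilde y\rangle=(\lambda+\tilde\lambda)(1-\langle y,\tilde y\rangle)=\tfrac12(\lambda+\tilde\lambda)d^2 .$$

Hence $\ddot d\ge\frac12(\lambda+\tilde\lambda)d$ while $d>0$. Using $\ddot y_3=\lambda y_3-q$, we also get

$$\frac{\ddot\chi}{\chi}=\frac12\Big(\frac{\ddot y_3}{y_3}+\frac{\ddot{\tilde y}_3}{\tilde y_3}\Big)-\frac14\Big(\frac{\dot y_3}{y_3}-\frac{\dot{\tilde y}_3}{\tilde y_3}\Big)^2\le\frac{\lambda+\tilde\lambda}{2}-\frac q\chi .$$

Thus $\dot P=\chi\ddot d-d\ddot\chi\ge qd$, and (12) holds while $d>0$. During that time $P$ is nondecreasing and $U$ is increasing, so $d$ cannot return to zero. ∎

### C. Approach to controller design

The position does not enter the dynamics, so we work with the state $\xi=(\dot p,y,\dot y,R,\omega)$.

**Definition 2.** A *vertical cycle* is a periodic vertical motion with $y=e_3$, $R=I$ and $\mu=0$, driven by piecewise constant rotor thrusts that lie strictly inside their range. Its *exponent* $\Lambda_\circ\ge0$ is the largest real part of the Floquet exponents of $\ddot u=qu$ along it.

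The controller works in two phases.

- *Swing-up.* One finite message selects an open-loop manoeuvre that ends close to a vertical cycle.
- *Balancing.* A quantizer of shrinking range, as in [3], [4], drives the state to that cycle.

**Lemma 4.** *Given a vertical cycle and $r>2\Lambda_\circ/\ln2$, there is a coder–controller of rate $r$ under which $\xi$ converges exponentially to a time shift of the cycle from every initial state. The prefactor may depend on the initial state.*

*Proof.* *Linearization.* Let $V,Y,\Theta$ be the horizontal parts of $\dot p,y,z$. Along the cycle, to first order,

$$\dot V=\frac{f}{M+m}\Theta,\qquad \ddot Y=\frac f{Ml}(Y-\Theta).$$

The four inputs freely assign $\ddot\Theta$, the yaw acceleration and the vertical acceleration.

On an interval where $f$ is a nonzero constant, each horizontal axis has five states, and the output $V+\frac{Ml}{M+m}\dot Y$ has relative degree five. So the linearization is controllable over one period $T_\circ$. Its monodromy matrix $A$ is block triangular, with two copies of the Hill monodromy matrix and all other eigenvalues equal to $1$.

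*Balancing.* The $N$th roots of the singular values of $A^N$ tend to the moduli of the eigenvalues of $A$. Hence the image of the unit ball under $A^N$ can be covered by $e^{2\Lambda_\circ NT_\circ+o(N)}$ balls of radius $1/4$. Fix $N$ so large that the index of a ball can be sent in $N-1$ periods.

Let $e$ be the deviation from the cycle, in a chart, at the start of a block of $N$ periods. Suppose both devices know that $\|e\|\le\varepsilon$. The coder sends the index of a centre $\eta$ with $\|A^Ne-\varepsilon\eta\|\le\varepsilon/4$. In the last period, the controller adds $\varepsilon$ times a fixed bounded input that moves the linearized state by $-\eta$.

The next deviation is at most $\varepsilon/4+C\varepsilon^2$. There is an $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, this is at most $\varepsilon/2$ and the inputs are admissible. Repeating the block gives exponential convergence from the open set $B=\{\|e\|<\varepsilon_0\}$.

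*Levelling.* With $f=W$, the moment can be any vector in a ball about zero. The controller stops the rotation by a torque of constant size opposite to $\mathbb I\omega$. It then follows a slow rest-to-rest path to $R=I$. This takes finite time and needs no bits. Call a state with $R=I$ and $\omega=0$ *level*.

*Every level state can be steered into $B$.* Let $\phi\in C_c^\infty((0,1),\mathbb R^3)$ be small in $C^2$. The force $We_3+\phi$ is produced by admissible inputs that start and end level: take $f$ to be its norm, and $R$ the rotation about a horizontal axis that carries $e_3$ to its direction.

Let $\Psi$ be the time-one map of the pendulum for $\phi=0$. Let $K$ be a sublevel set of its energy, containing the given state and $(e_3,0)$ in its interior. Then $K$ is a compact, connected, invariant disc bundle. The force $\phi$ fully actuates the pendulum, so the linearization along each orbit is controllable. By the implicit function theorem and compactness, there is a $\delta>0$ such that each $\pi\in K$ can be steered in unit time to any point within $\delta$ of $\Psi(\pi)$.

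By Poincaré's theorem, the recurrent points of $\Psi$ are dense in $K$. Starting at $\pi$, we can join the orbit of a nearby recurrent point, follow it until it returns, and correct the last step. This reaches every point within $\delta/2$ of $\pi$. Since $K$ is connected, we can reach $(e_3,0)$.

The resulting $\xi$ is an equilibrium with controllable linearization. So $\dot p$ can be changed by any small vector while the other components are restored. The right sides of (2)–(4) do not involve $\dot p$, so repetition gives any velocity. We can thus reach the centre of $B$.

*The message.* Each of these manoeuvres steers an open set of states into $B$. Countably many such sets $O_1,O_2,\dots$ cover the level states. Both devices store this list.

After levelling, the controller holds $f=W$ and $\mu=0$. Then $\dot p$ and the pendulum energy are constant, so $\xi$ stays in a compact set. The coder chooses $k$ such that $O_1,\dots,O_{2^k}$ cover this set. It sends $k$ ones, a zero, and a $k$-bit index $j$. It chooses $j$ so that $O_j$ contains the state at the arrival time of the last bit, which it can compute in advance. The controller executes manoeuvre $j$ and starts balancing. ∎

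### D. Main Result

**Theorem 1.** *Consider (2)–(4) with $f_i\in[0,nW/4]$ and $n>1$, under Assumption 1. Let $0\le H<\infty$.*

*(a) If $r>r^*(H)$, some coder–controller of rate $r$ achieves (6) from every initial state, and $(y,\dot y,R,\omega)\to(e_3,0,I,0)$ exponentially.*

*(b) If $r<r^*(H)$, then for every coder–controller of rate $r$ and every $(x,\dot x,R,\omega)(0)$, the states $(y,\dot y)(0)$ from which (6) is achieved form a null set in $TS^2$.*

*Proof.* Let $Z=(M+m)H/(Ml)$.

(a) For $H=0$, apply Lemma 4 to hover. For $H>0$, apply it to the cycle with $q=(1-\theta)q^*+\theta q_0$ and small $\theta>0$. This cycle has height $(1-\theta)H$, and its exponent tends to $\Lambda$ as $\theta\to0$. The velocity error decays exponentially, so $p$ approaches a translate of the periodic motion. This gives (6).

(b) By continuity, choose $\gamma\in(0,1)$ and $Z'>Z$ such that $\Lambda_\gamma=\Lambda(\gamma q_0,\gamma Z')$ satisfies $2\Lambda_\gamma>r\ln2$. For an integer $t_0$, let $X$ be the set of initial pendulum states such that, on $[t_0,\infty)$,

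$$y_3\ge\gamma,\qquad z_3\ge0,\qquad \zeta\text{ stays in an interval of length }Z'.$$

Every successful state belongs to one of these countably many sets. It suffices to show that each is null.

Fix $t\ge t_0+1$. Divide $X$ into at most $2^{rt}$ classes according to the bits received up to time $t$. All members of a class experience the same force on $[0,t]$. For a nonempty class, let $K$ be the closed set of all pendulum states at time $t_0$ that keep $y_3\ge\gamma$ on $[t_0,t]$ under this force.

Take two points of $K$ in the same fibre of $TS^2$, at distance $\delta$. Since $\gamma\le\chi\le1$, Lemma 3 gives

$$\dot U\ge P,\qquad \dot P\ge\gamma qU,\qquad P(t_0)\ge\gamma\delta .$$

The coefficients are nonnegative, so $U\ge\gamma\delta u$, where $\ddot u=\gamma qu$, $u(t_0)=0$ and $\dot u(t_0)=1$. Along any member of the class, $\gamma q$ and $\gamma\zeta$ satisfy the hypotheses of Lemma 2 with parameters $\gamma q_0$ and $\gamma Z'$. Therefore

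$$2/\gamma\ge U(t)\ge c\,\gamma\delta\,e^{\Lambda_\gamma(t-t_0)} .$$

Each fibre of $K$ thus has diameter at most $Ce^{-\Lambda_\gamma t}$, with $C$ independent of $t$ and of the class. By Fubini's theorem, $K$ has measure at most $Ce^{-2\Lambda_\gamma t}$.

For a fixed force, (3) is Hamiltonian, with energy $\frac12\|\dot y\|^2+\langle a(t),y\rangle$. Its flow from time $0$ to time $t_0$ preserves measure and maps the class into $K$. So $X$ has outer measure at most $C2^{rt}e^{-2\Lambda_\gamma t}$, which tends to zero. ∎

The limiting rate cannot be lowered by giving up convergence and allowing large swings.

**Theorem 2.** *In the setting of Theorem 1, replace (6) by the weaker objective*

$$y_3>0\ \text{ and }\ z_3\ge0\ \text{ for all large }t,\qquad x_3\text{ is bounded below.} \tag{13}$$

*If $r>r^*(\infty)=\frac{2}{\ln 2}\sqrt{q_0/n}$, it can be achieved from every initial state. If $r<r^*(\infty)$, the conclusion of Theorem 1(b) holds for it.*

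*Proof.* The first claim is Theorem 1(a) with $H$ large.

For the second, fix positive integers $t_0$ and $k$. For integers $t\ge t_0+2$, let $X_t$ be the set of initial pendulum states such that $y_3>0$ and $z_3\ge0$ on $[t_0,\infty)$, and

$$y_3(t_0)\ge1/k,\qquad \dot\zeta(t)-\dot\zeta(t_0)\ge-k .$$

Under (13), $\zeta$ is bounded below and $\ddot\zeta$ is bounded, so $\dot\zeta$ cannot tend to $-\infty$ along the integers. Hence each successful state lies in infinitely many $X_t$, for some $t_0$ and $k$.

For a member of $X_t$, the inequality $\sqrt q\ge q/\sqrt{\bar q}$ and (5) give

$$\int_{t_0+1}^{t-1}\sqrt q\ \ge\ t\sqrt{q_0/n}-C. \tag{14}$$

Moreover, $w=-\dot y_3/y_3$ satisfies $\dot w\ge w^2-\bar q$ on $[t_0,\infty)$, by (5). Hence $w\le\sqrt{\bar q}$ there, since otherwise $w$ would blow up in finite time.

Divide $X_t$ into classes as before. Now let $K$ be the Borel set of states at time $t_0$ with $y_3\ge1/k$ that keep $y_3>0$ and $w\le\sqrt{\bar q}$ on $[t_0,t]$ under the force of the class. For two points of $K$ in one fibre,

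$$UP=d\dot d-d^2\dot\chi/\chi\le d\dot d+4\sqrt{\bar q}.$$

Since $UP$ is nondecreasing, integration over $[t-1,t]$ gives $(UP)(t-1)\le2+4\sqrt{\bar q}$. On the other hand, (12) gives $(UP)(t_0+1)\ge\delta^2/k^2$ and

$$\frac d{dt}\ln(UP)\ge\frac{P}{\chi^2U}+\frac{q\chi U}{P}\ge2\sqrt q .$$

With (14), this yields $\delta^2\le Ce^{-2t\sqrt{q_0/n}}$. As before, $X_t$ has outer measure at most $C2^{rt}e^{-2t\sqrt{q_0/n}}$. These bounds are summable, and the Borel–Cantelli lemma finishes the proof. ∎

**Remark 1 (Reverse thrust).** Suppose instead that $f_i\in[-\varepsilon,nW/4]$ for some $\varepsilon>0$. Then there is a finite $H$ for which (6) can be achieved from every initial state at every positive rate.

Indeed, choose a small $\alpha>0$ and $\beta>0$ with $q_0<\beta^2<\bar q$. Alternate $q=-\alpha^2$ for a time $\tau$ with $q=\beta^2$ for a time $\theta\tau$, where $\theta=(q_0+\alpha^2)/(\beta^2-q_0)$. The mean of $q$ is $q_0$, so this defines a vertical cycle. The trace of its Hill monodromy matrix is $2$ at $\tau=0$ and $-2\cosh(\beta\theta\pi/\alpha)$ at $\tau=\pi/\alpha$. At some intermediate $\tau$ the trace vanishes, so the multipliers are $\pm i$ and $\Lambda_\circ=0$. Lemma 4 applies unchanged. The mechanism is that of the Kapitza pendulum [15].

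### E. Zero Dynamics

Under the controller of Theorem 1(a), the horizontal velocity decays exponentially, so the horizontal position has a limit. For $H=0$ the altitude has a limit too. For $H>0$ the vehicle settles into a vertical bounce of period $T$, alternating between almost full thrust and almost free fall. Some lasting vertical motion is unavoidable at any rate below $r^*(0)$: by Theorem 1(b) with $H=0$, the altitude can converge together with $y\to e_3$ and $z\to e_3$ only from a null set.

## IV. Numerical Values

We take $M=0.4$ kg, $m=0.1$ kg and $l=0.5$ m from [1], with $g=9.81$ m/s². The table lists $r^*(H)$ in bits per second. The entries are evaluations of (1), not simulations.

| $n$ | $H=0$ | $H=0.1$ m | $H=1$ m | $H=10$ m | $H\to\infty$ |
|---|---|---|---|---|---|
| 2 | 14.3 | 13.9 | 12.8 | 11.6 | 10.1 |
| 4 | 14.3 | 13.6 | 11.5 | 9.4 | 7.1 |
| 9 | 14.3 | 13.4 | 10.7 | 7.7 | 4.8 |

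For example, take $n=4$ and a channel of 12 bits per second. Balancing at a convergent altitude is impossible from almost every pendulum state. With a band of one metre, swing-up and balancing are possible from every state.

## V. Conclusion

For the noise-free model of [1] with bounded nonnegative thrusts, full state access can be replaced by attitude feedback and a channel of any rate above (1). No lower rate works outside a null set. The result does not decide the case $r=r^*(H)$, and the swing-up manoeuvres are shown to exist without bounds on their duration or excursion. The critical rate under persistent disturbances, and under limits on how fast the thrust can change, remains to be found.
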